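\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Nmin}{N_{\min}}

\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{corollary}{\bf Corollary}

\title{\LARGE \bf Testing for Directed Information Graphs Without Ergodicity:\\
Wilks' Theorem Under Finite-Memory Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The plug-in test for an edge of a directed information graph is calibrated by a $\chi^2$ law. This law is known to hold for ergodic Markov networks, and feedback is known to destroy such laws in general. We prove that finite memory alone preserves it. The tested node follows a fixed rule, while the rest of the network is any system with $M$ states, which may be partly hidden, time-varying, non-ergodic, and driven by the tested node. The $\chi^2$ approximation then holds, uniformly over all such systems and all sample sizes, as soon as the observed cell counts are large compared with a critical count. This count is $M^2$ for time-invariant networks and $\min\{e^{24M},(Mn)^{2/3}\}$ for time-varying networks observed for $n$ steps. The quadratic order, the exponential growth, and the exponent $2/3$ of $n$ are all optimal. We also show, with a polynomial error bound, that the standardized estimation errors are Gaussian and independent of the sample counts, even when the counts do not stabilize. This applies to every adaptive experiment with finitely many arms that is run with finite memory.
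\end{abstract}

\section{Introduction}
Following Granger~\cite{granger}, one process is said to influence another if it helps to predict it. Directed information~\cite{massey} measures this gain without a linear model, and a Directed Information Graph (DIG) records which gains are positive in a network~\cite{amblard,quinn}. To infer the graph from data, one has to know how large the estimated directed information can be when an edge is absent.

For two nodes, Kontoyiannis and Skoularidou~\cite{ks} identified the plug-in estimator with a log-likelihood ratio and obtained its $\chi^2$ limit from Billingsley's version of Wilks' theorem~\cite{billingsley}. Molavipour, Bassi, and Skoglund~\cite{mbs} extended the analysis to networks and showed that an entire graph can be tested with a threshold that does not grow with the sample size. Their network is a fixed, fully observed, stationary Markov chain with positive transitions and Markov sub-networks. They left open the number of samples that the test needs and the effect of unobserved nodes.

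The difficulty in going further is feedback. The network itself decides how often each input pattern is presented to a node, and it may do so in response to the node's earlier outputs. In adaptive experiments this is known to destroy asymptotic normality~\cite{zjm}. The usual sufficient condition, due to Lai and Wei~\cite{laiwei}, is that the sample counts \emph{stabilize}, i.e., converge in probability after a deterministic normalization. The limit may also be random~\cite[Th.~3.2]{hallheyde},~\cite{leiner}. Stability has been verified for particular algorithms by Khamaru and Zhang~\cite{khamaru}, who ask which sequential procedures preserve normality. When it fails, the statistic is usually reweighted~\cite{hadad,bibaut}. The recent test of Granger causality by Shi and Shah~\cite{shishah} allows time-varying laws, but it assumes weak dependence and a stabilizing variance. Dobrushin's central limit theorem for time-varying chains~\cite{dobrushin} needs a contraction coefficient.

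In this paper, we replace these conditions by a bound on the number of states of the network. We show that the unmodified plug-in statistic has its usual $\chi^2$ law whenever the observed counts are large, and we determine how large they have to be. The reason is that a network can only bias the test if it reacts to fluctuations of relative size $1/\sqrt N$ in $N$ samples, and a small network cannot detect them.

Limits of this kind go back to Hellman and Cover~\cite{hellman}, and for time-varying machines they are studied as the \emph{coin problem}~\cite{steinberger,bgw,bgz}. There the machine reads one sample at each step. In a network it also chooses when to sample, which turns out to reduce the memory it needs from polynomial to logarithmic. Our main tool for this case is an inequality for martingales that take few values at each time. Such martingales were studied by Sonin~\cite{sonin,gordon}.

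Section~\ref{sec:prem} introduces the model. Section~\ref{sec:main} states the main theorem, treats a single edge and then the whole graph, and shows that the conditions are tight. Section~\ref{sec:summary} concludes, and the longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prem}
Let $\bb X$ and $\bb Y$ be two observed nodes, and let $\bb Z$ collect the other observed nodes. Each of these nodes takes values in an alphabet of size $q\ge2$. Fix an order $k$ and suppose that the times $1-k,\dots,n$ are observed. Logarithms are natural.

\begin{definition}
The \emph{context} of $Y_t$ is $C_t\triangleq(X_{t-k}^{t},Y_{t-k}^{t-1},Z_{t-k}^{t})$. The number of possible contexts is $J$. The \emph{group} $g(c)$ of a context $c$ is the set of contexts that agree with $c$ in the $\bb Y$ and $\bb Z$ coordinates.
\end{definition}

Let $N_{c,y}$ be the number of $t\in\{1,\dots,n\}$ with $(C_t,Y_t)=(c,y)$, and put
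\[
N_c\triangleq\sum_yN_{c,y},\qquad N_g\triangleq\sum_{c\in g}N_c,\qquad \Nmin\triangleq\min_{c,y}N_{c,y}.
\]
Write $\hat p_c$ and $\hat p_g$ for the empirical laws of $Y_t$ in context $c$ and in group $g$. The statistic of~\cite{ks,mbs} is $n$ times the plug-in directed information:
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq n\,\hat I(Y_t;X_{t-k}^t\,|\,Y_{t-k}^{t-1},Z_{t-k}^t)=\sum_cN_c\,\KL(\hat p_c\|\hat p_{g(c)}).
\end{equation}
Its number of degrees of freedom is $D\triangleq(q-1)(J-\#\text{groups})\ge1$. For three nodes, this is the number $r-d-d'$ of~\cite{mbs}.

\begin{assumption}\label{as:memory}
There is a process $W_0,W_1,\dots$ with values in a set of size $M$ such that the conditional law of $(C_t,Y_t,W_t)$ given $\cF_{t-1}\triangleq\sigma(W_0,(C_s,Y_s,W_s)_{1\le s<t})$ depends only on $t$ and $W_{t-1}$.
\end{assumption}

The state $W_t$ need not be observed, and the law of $W_0$ is arbitrary. We call the network \emph{time-invariant} if the conditional law above does not depend on $t$. If $m$ nodes, observed or hidden, form a Markov chain of order $k$ with arbitrary time-varying transitions, then Assumption~\ref{as:memory} holds with $M=q^{mk}$.

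\begin{assumption}\label{as:rule}
There are laws $p_c$ such that, for all $t$, the conditional law of $Y_t$ given $\cF_{t-1}$ and $C_t=c$ is $p_c$.
\end{assumption}

Thus the tested node responds to observed inputs by a fixed rule. Nothing similar is asked of the other nodes.

\begin{definition}
The edge $\bb X\to\bb Y$ is \emph{absent} if $p_c$ depends on $c$ only through $g(c)$.
\end{definition}

The networks of~\cite{mbs} satisfy both assumptions, and for them this is the null hypothesis tested there.

\begin{definition}
The \emph{critical count} is
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\begin{cases}
\min\{M^2,(Mn)^{2/3}\}&\text{for a time-invariant network},\\
\min\{e^{24M},(Mn)^{2/3}\}&\text{otherwise}.
\end{cases}
\end{equation}
For $1\le v\le n$ we also put $\beta\triangleq(\Gamma/v)^{1/6}\log^J(4n/v)$.
\end{definition}

We will often use a standard consequence of Assumption~\ref{as:rule}: the outputs at the successive visits to a context $c$, continued by independent draws after time $n$, are i.i.d.\ with law $p_c$. We call them the \emph{output sequence} of $c$. The count $N_c$ may depend on this sequence, and this dependence is what has to be controlled.

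\section{Hypothesis Test Under Finite Memory}\label{sec:main}
The main result compares the null distribution of $2\Lambda$ with the $\chi^2$ law, on an event that can be checked from the data.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:memory} and~\ref{as:rule} hold and that the edge $\bb X\to\bb Y$ is absent. Then for every $n$, every $1\le v\le n$, and every interval $\cI\subset\mathbb R$,
\begin{equation}\label{eq:main}
P(2\Lambda\in\cI,\ \Nmin\ge v)\le P(\chi^2_D\in\cI)+\varepsilon,
\qquad
\varepsilon\triangleq\min\bigl\{\varepsilon_0(v/\Gamma),\,K\beta^{1/(36J+3)}\bigr\}.
\end{equation}
The constant $K$ and the function $\varepsilon_0$ depend only on $J$ and $q$, and $\varepsilon_0(t)\to0$ as $t\to\infty$.
\end{theorem}

The first bound on $\varepsilon$ is uniform in the sample size. The second gives an explicit rate at the cost of a logarithmic factor. Applying~\eqref{eq:main} to a half-line and to its complement gives the following.

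\begin{corollary}\label{cor:wilks}
Under the conditions of Theorem~\ref{th:main},
\[
\sup_x\bigl|P(2\Lambda\le x)-P(\chi^2_D\le x)\bigr|\le\varepsilon+P(\Nmin<v).
\]
In particular, fix $J$, $q$, and the groups. Along any sequence of such networks with $M$ bounded, $\Nmin\to\infty$ in probability implies that $2\Lambda\to\chi^2_D$ in law.
\end{corollary}

\begin{remark}
The counts may grow arbitrarily slowly, at different rates, and without stabilizing. For example, let a hidden bit copy $\bb Y$ at the times $2^j$ and set the bias of $\bb X$ until the next such time. No deterministic normalization then makes the counts converge in probability to a positive limit, but Corollary~\ref{cor:wilks} applies. In the setting of~\cite{mbs}, the bound~\eqref{eq:main} is uniform over all transition matrices under the null, including reducible and slowly mixing ones.
\end{remark}

\subsection{Asymptotic Behavior of a Single Edge}\label{ssec:single}
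The conditional probability of a future event given the current state is a martingale with at most $M$ values at each time. The first lemma says that such a martingale cannot move mainly by small steps. We write $\Delta H_t\triangleq H_t-H_{t-1}$.

\begin{lemma}\label{lem:variation}
Let $(H_t)_{0\le t\le n}$ be a martingale on a finite probability space, and let $\tau\le n$ be a stopping time. Suppose that there are deterministic sets $\mathcal A_t$, each with at most $M$ elements, such that $H_t\in\mathcal A_t$ whenever $0<t<\tau$. Then, for $1<r\le2$,
\[
\E\sum_{t=1}^{\tau}|\Delta H_t|^r\le B_r^M\,\E|H_\tau-H_0|^r,
\qquad B_r\triangleq3\Bigl(\frac{4r}{(r-1)^2}\Bigr)^{r}.
\]
\end{lemma}
\begin{IEEEproof}
An independent copy of $H$ occupies one of the $M$ values, so only $M-1$ values are available to $H$ between its meetings with the copy. The resulting induction is in Appendix~\ref{app:variation}.
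\end{IEEEproof}

Induction on the number of states is also used for the coin problem in~\cite{steinberger}. The four-valued martingale of Gordon and Sonin~\cite{gordon} shows that the lemma has no analogue for $r=1$.

The counts $N_c$ are not part of the state, so we measure them with random clocks. Fix rates $\lambda_c\ge0$. At each visit to $c$, clock $c$ rings an independent Poisson$(\lambda_c)$ number of times. The clocks do not affect the network, and from now on $\cF_t$ includes the rings up to time $t$.

\begin{lemma}\label{lem:clock}
Suppose that Assumption~\ref{as:memory} holds, and fix integers $0\le L_c\le L$. Let $H_t$ be the conditional probability, given $\cF_t$, that each clock $c$ rings at most $L_c$ times up to time $n$. Then, for any random variables $\omega_1,\dots,\omega_n$,
\[
\sum_t\E|\omega_t\,\Delta H_t|\le3(L+1)^J\Bigl(\sqrt\Gamma\,\sum_t\E|\omega_t|^3\Bigr)^{1/3}.
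\]
\end{lemma}
\begin{IEEEproof}
Each of the three terms in~\eqref{eq:Gamma} comes from a separate bound on the variation of $H$. See Appendix~\ref{app:clock}.
\end{IEEEproof}

The next result does not need the null hypothesis. It also allows $Y_t$ to take values in any measurable space and $C_t$ in any set of size $J$. Let $\xi_c$ be an $\mathbb R^d$-valued function with mean zero and identity covariance under $p_c$, and let $\pi_c\in(0,1]$ satisfy $\int|\xi_c|^3dp_c\le d/\sqrt{\pi_c}$. Define
\[
S_c\triangleq\sum_{t\le n}\one[C_t=c]\,\xi_c(Y_t),\qquad \zeta_c\triangleq S_c/\sqrt{N_c},
\]
with $\zeta_c=0$ if $N_c=0$. Write $\zeta=(\zeta_c)_c$ and $\log N=(\log N_c)_c$.

\begin{theorem}\label{th:decouple}
Suppose that Assumptions~\ref{as:memory} and~\ref{as:rule} hold, and let $1\le v\le n$. Let $f:\mathbb R^{dJ}\times\mathbb R^J\to[-1,1]$ be $1$-Lipschitz, with $f(z,l)=0$ whenever $l_c\le\log(v/\pi_c)$ for some $c$ (including $l_c=-\infty$). If $G$ is a standard Gaussian vector independent of the network, then
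\[
\bigl|\E f(\zeta,\log N)-\E f(G,\log N)\bigr|\le K\beta^{1/(12J+1)},
\]
where $K$ depends only on $J$ and $d$.
\end{theorem}
\begin{IEEEproof}
The clocks localize the counts, and Lemma~\ref{lem:clock} shows that this localization hardly disturbs Lindeberg's replacement argument. We then integrate over the scale of the clocks, as in the method of mixtures~\cite{pena}. See Appendix~\ref{app:decouple}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:decouple} says that the estimation errors behave as if the sample sizes had been drawn before the experiment. Taking $C_t$ to be the arm and $Y_t$ the reward, it gives one answer to the question in~\cite{khamaru}. Every bandit algorithm with boundedly many states yields jointly normal standardized arm means, provided that the rewards have third moments and the number of pulls of each arm, divided by $\log^{6J}n$, tends to infinity in probability.
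\end{remark}

Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}. Its explicit bound follows from Theorem~\ref{th:decouple}. The bound $\varepsilon_0(v/\Gamma)$ needs a second argument, because the counts may lie on unboundedly many scales. We show that the contribution of a tuple of scales to a mixed Hermite moment of $\zeta$ decays with the \emph{largest} scale involved, so that all contributions can be summed.

\subsection{Test over an Entire Graph}
Consider all candidate edges into the observed nodes that satisfy Assumption~\ref{as:rule}, and let $V$ be their adjacency matrix. In a fully observed time-invariant network of order $k$, this is the whole graph. As in~\cite{mbs}, we set $\hat V_{ij}=1$ if the statistic of the edge exceeds a threshold $I_{th}>0$. We accept a hypothesis $V^*$ if $\hat V=V^*$ and $\Nmin\ge v$. Note that $\Nmin$ is the same for all edges.

Let $e_0$ and $e_1$ be the numbers of absent and present edges in $V$. Let $\delta>0$ be such that every present edge has a symbol $y$ and two contexts $c,c'$ in one group with $|p_c(y)-p_{c'}(y)|\ge\delta$.

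\begin{corollary}\label{cor:graph}
Suppose that Assumption~\ref{as:memory} holds, $1\le v\le n$, and $v\delta^2>4I_{th}$. With $P_G$ the regularized gamma function, put
\[
P_e\triangleq e_0\bigl[1-P_G(D/2,I_{th})+\varepsilon\bigr]+4e_1e^{-v\delta^2/8}.
\]
If $V\ne V^*$, the test accepts with probability $P_F\le P_e$. If $V=V^*$, it accepts with probability $P_D\ge1-P_e-P(\Nmin<v)$.
\end{corollary}
\begin{IEEEproof}
It suffices to show that $P(\hat V\ne V,\Nmin\ge v)\le P_e$. Theorem~\ref{th:main} handles the absent edges. For a present edge, apply the maximal form of Hoeffding's inequality to the running means of the output sequences of $c$ and $c'$, which are reverse martingales. Outside an event of probability $4e^{-v\delta^2/8}$, both frequencies of $y$ are within $\delta/4$ of their means at all sample sizes of at least $v$. On $\{\Nmin\ge v\}$, Pinsker's inequality in~\eqref{eq:Lambda} then gives $\Lambda\ge v(\hat p_c(y)-\hat p_{c'}(y))^2\ge v\delta^2/4>I_{th}$. A union bound completes the proof.
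\end{IEEEproof}

\subsection{Tightness of the Critical Count}
Below the critical count, a hidden controller can make the test report a false edge with probability close to one.

\begin{theorem}\label{th:lower}
Let $q=2$ and $k=1$, with no node $\bb Z$. For every $x>0$ and $\eta>0$, there are networks with at most $M$ states, satisfying Assumptions~\ref{as:memory} and~\ref{as:rule} with every $p_c$ uniform, for which
\[
P(2\Lambda>x,\ \Nmin\ge v)\ge1-\eta
\]
in each of the following cases. The constant $a>0$ depends only on $x$ and $\eta$.
\begin{enumerate}
\item[(a)] $M$ is any large integer, the network is time-invariant, $v\ge aM^2$, and $n\le M^2/a$.
\item[(b)] $M$ is any large integer and $v\ge e^{aM}$.
\item[(c)] For any fixed $\gamma>0$ and infinitely many $n$, $M\le(\log n)^{\mathcal O(1)}$ and $v\ge n^{2/3-\gamma}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The controller samples one context until its outputs look biased, and then stops. In (a) it stores their sum. In (b) and (c) it stores the sum at several resolutions and follows a fixed schedule, so that the time index supplies most of the digits. The recursion is in the spirit of~\cite{bennett,bgz}. See Appendix~\ref{app:lower}.
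\end{IEEEproof}

\section{Summary and Remarks}\label{sec:summary}
We showed that the $\chi^2$ calibration of the directed information test needs no stationarity, mixing, positivity, or stability of the surrounding network, and that this network need not be fully observed. It is enough that the tested node follows a fixed rule, that the network has finite memory, and that the observed counts are large. The required count is quadratic in the number of states for time-invariant networks, and exponential in the worst case for time-varying ones.

Several quantitative questions remain. The exponents of $\beta$ are small and not optimized, the function $\varepsilon_0$ is not explicit, and the base of the exponential in~\eqref{eq:Gamma} is not determined. We have also kept the number of contexts fixed.

\appendices

\section{Proof of Lemma~\ref{lem:variation}}\label{app:variation}
Put $b\triangleq1/(r-1)$. We use Burkholder's inequality~\cite{burkholder}: for $1<r\le2$, multiplying the differences of a martingale that starts at zero by predictable factors in $[-1,1]$ multiplies the $L^r$ norm of their sum by at most $b$.

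The proof is by induction on $M$. After conditioning and translating, we may assume that $\cF_0$ is trivial, $H_0=0$, and $\tau\ge1$. If $M=0$, then $\tau=1$ and the claim is trivial. Let $M\ge1$.

\emph{Step 1: up to the end of an independent copy.}
Let $(H',\tau')$ be an independent copy of $(H,\tau)$, and let $\rho\triangleq\tau\wedge\tau'$. We claim that
\begin{equation}\label{eq:step1}
\E\sum_{t\le\rho}|\Delta H_t|^r\le B_r^{M-1}(2b)^r\,\E|H_\rho|^r.
\end{equation}
Put $U\triangleq H-H'$, $\sigma_0\triangleq0$, and $\sigma_{j+1}\triangleq\rho\wedge\min\{t>\sigma_j:U_t=0\}$. For $\sigma_j<t<\sigma_{j+1}$ we have $H'_t\in\mathcal A_t$ and $H_t\in\mathcal A_t\setminus\{H'_t\}$.

Condition on the whole copy. Then $H$ is still a martingale and the $\sigma_j$ are stopping times for it. The sets $\mathcal A_t\setminus\{H'_t\}$ for $0<t<\tau'$, and $\emptyset$ for $t\ge\tau'$, are deterministic and have at most $M-1$ elements. The induction hypothesis, applied on each atom of $\cF_{\sigma_j}$ and then averaged, gives
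\[
\E\sum_{\sigma_j<t\le\sigma_{j+1}}|\Delta H_t|^r\le B_r^{M-1}\,\E|H_{\sigma_{j+1}}-H_{\sigma_j}|^r.
\]
Now remove the conditioning and reveal the steps of $H$ and $H'$ alternately. The indicator $\iota_t\triangleq\one[\sigma_j<t\le\sigma_{j+1}]$ is known before both steps at time $t$. Hence $\iota_1\Delta H_1,-\iota_1\Delta H'_1,\iota_2\Delta H_2,\dots$ are martingale differences with sum $U_{\sigma_{j+1}}-U_{\sigma_j}$. Deleting every second term, Burkholder's inequality yields
\[
\E|H_{\sigma_{j+1}}-H_{\sigma_j}|^r\le b^r\,\E|U_{\sigma_{j+1}}-U_{\sigma_j}|^r.
\]
Since $U_{\sigma_j}=0$ whenever $\sigma_j<\rho$, we have $\sum_j|U_{\sigma_{j+1}}-U_{\sigma_j}|^r=|U_\rho|^r$. By symmetry, $\E|U_\rho|^r\le2^r\E|H_\rho|^r$. This proves~\eqref{eq:step1}, which involves the copy only through $\tau'$.

\emph{Step 2: restarting.}
Put $\rho_0\triangleq0$. If $\rho_j<\tau$, use fresh randomness to draw $\tau'_{j+1}$ from the conditional law of $\tau$ given the history up to $\rho_j$, and put $\rho_{j+1}\triangleq\tau\wedge\tau'_{j+1}>\rho_j$. Let $\nu\le n$ be the first index with $\rho_\nu=\tau$. Put $d_j\triangleq H_{\rho_j}-H_{\rho_{j-1}}$ for $1\le j\le\nu$, and $d_j\triangleq0$ otherwise. Applying~\eqref{eq:step1} conditionally in each round gives
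\begin{equation}\label{eq:step2}
\E\sum_{t\le\tau}|\Delta H_t|^r\le B_r^{M-1}(2b)^r\sum_j\E|d_j|^r.
\end{equation}
The first $j$ rounds determine $d_j$ and the event $\{\nu>j\}$. On this event, $\tau$ and $\tau'_{j+1}$ are conditionally i.i.d., so $\nu=j+1$ with conditional probability at least $1/2$. Therefore $\E[|d_j|^r;\nu>j]\le2\E[|d_j|^r;\nu=j+1]$. By Doob's inequality,
\[
\sum_j\E|d_j|^r\le\E|d_\nu|^r+2\E|d_{\nu-1}|^r\le3\cdot2^r\,\E\max_{t\le\tau}|H_t|^r\le3(2rb)^r\,\E|H_\tau|^r.
\]
Since $3(2b)^r(2rb)^r=B_r$, substituting in~\eqref{eq:step2} completes the induction.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
Let $A_t$ consist of $W_t$ and the numbers of rings so far, and replace it by an absorbing \emph{dead} state once some clock $c$ has rung more than $L_c$ times. This is a Markov chain with respect to $(\cF_t)$, with at most $M'\triangleq M(L+1)^J$ live states. We have $H_t=h_t(A_t)$ for deterministic functions $h_t$ with values in $[0,1]$ that vanish at the dead state. Also, $\sum_t\E(\Delta H_t)^2\le1$. Put $\mu\triangleq\sum_t\E|\omega_t|^3$.

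\emph{The term $e^{24M}$.}
Cut the time before death at the steps where some clock rings. There are at most $JL+1\le(L+1)^J$ pieces. Given the start of a piece, $H_t$ has at most $M$ possible values at each time strictly inside it. Apply Lemma~\ref{lem:variation} to each piece, on the finite path space of $(A_t)$. Since $B_{3/2}=3\cdot24^{3/2}<e^6$, we get $\sum_t\E|\Delta H_t|^{3/2}\le(L+1)^Je^{6M}$. By H\"older's inequality,
\[
\sum_t\E|\omega_t\Delta H_t|\le(L+1)^J(e^{12M}\mu)^{1/3}.
\]

For the other two terms we bound $\Theta\triangleq\sum_t\E|\Delta H_t|$. Splitting according to whether $|\omega_t|\le b$ and using the Cauchy--Schwarz inequality gives $\sum_t\E|\omega_t\Delta H_t|\le b\Theta+(\mu/b)^{1/2}$. The choice $b=\mu^{1/3}\Theta^{-2/3}$ yields
\begin{equation}\label{eq:trunc}
\sum_t\E|\omega_t\Delta H_t|\le2(\Theta\mu)^{1/3}.
\end{equation}

\emph{The term $(Mn)^{2/3}$.}
For a live state $a$, let $P_{t,a}\triangleq P(A_{t-1}=a)$ and $\alpha_{t,a}\triangleq\E[|\Delta H_t|\mid A_{t-1}=a]$. If $H'$ is an independent copy of $H$, then $|H-H'|$ is a submartingale with values in $[0,1]$. When both chains are in state $a$, its expected increment is at least $\alpha_{t,a}$, by Jensen's inequality. Hence $\sum_{t,a}P_{t,a}^2\alpha_{t,a}\le1$. We also have $\sum_{t,a}P_{t,a}\alpha_{t,a}^2\le1$. By H\"older's inequality,
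\[
\Theta=\sum_{t,a}(P_{t,a}^2\alpha_{t,a})^{1/3}(P_{t,a}\alpha_{t,a}^2)^{1/3}\le(M'n)^{1/3}.
\]
The exponent $1/3$ is the one found for the coin problem in~\cite{bgz}.

\emph{The term $M^2$.}
In a time-invariant network, $h_t(a)$ is the probability of surviving $n-t$ steps from $a$, so it is nondecreasing in $t$. Fix a live state $a$. Jensen's inequality on $\{A_{t-1}\ne a\}$ gives
\begin{align*}
\E[|\Delta H_t|;A_{t-1}=a]&\le\E|H_t-h_{t-1}(a)|-\E|H_{t-1}-h_{t-1}(a)|\\
&\le\E|H_t-h_t(a)|-\E|H_{t-1}-h_{t-1}(a)|+h_t(a)-h_{t-1}(a).
\end{align*}
The sum over $t$ telescopes and is at most $2$, so $\Theta\le2M'$. Substituting the two bounds on $\Theta$ in~\eqref{eq:trunc} finishes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:decouple}}\label{app:decouple}
Here $K$ denotes constants that depend only on $J$ and $d$. Put $\eta\triangleq\beta^{2/(12J+1)}$. We may assume that $\eta\le1/4$, since otherwise the claim is trivial. Let $L\triangleq\lceil\eta^{-3}\rceil$ and $\tilde f(z,l)\triangleq\E f(z+\sqrt\eta\,G,l)$. Then $\tilde f$ is $1$-Lipschitz, $|\tilde f-f|\le K\sqrt\eta$, and the third derivatives of $\tilde f$ in $z$ are bounded by $K/\eta$.

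\emph{Step 1: a fixed scale.}
Fix $s=(s_c)$ with $s_c\ge v/\pi_c$ for all $c$, and let $m_c\triangleq\lfloor s_c\rfloor$. Let $N_c(t)$ be the number of visits to $c$ up to time $t$, capped at $m_c$. Let $S_c(t)$ be the sum of $\xi_c$ over the first $N_c(t)$ visits. Define
\[
U^s_t\triangleq\E_G\,\tilde f\biggl(\Bigl(\frac{S_c(t)+\sqrt{m_c-N_c(t)}\,G_c}{\sqrt{m_c}}\Bigr)_c,\ \log s\biggr),
\]
where $\E_G$ averages over $G$ only. Thus $U_0^s=\E\tilde f(G,\log s)$. If some $s_c<v/\pi_c$, put $U^s_t\triangleq0$.

The process $U^s$ changes only at the first $m_c$ visits to a context $c$. Such a step replaces one standard Gaussian summand by $\xi_c(Y_t)$, which has the same first two moments given $\cF_{t-1}$ and $C_t$. Hence $|\Delta U^s_t|\le(|\xi_c(Y_t)|+\sqrt d)/\sqrt{m_c}$. By Taylor's formula, the conditional mean of the step is at most $K\eta^{-1}\pi_c^{-1/2}m_c^{-3/2}$ in absolute value. Since $\pi_cm_c\ge v/2$,
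\[
\sum_t\E|\Delta U^s_t|^3\le Kv^{-1/2},\qquad\sum_t\E\bigl|\E[\Delta U^s_t\mid\cF_{t-1}]\bigr|\le K\eta^{-1}v^{-1/2}.
\]
Give the clocks the rates $\lambda_c\triangleq(1+\eta)L/s_c$. For any martingale $H$ as in Lemma~\ref{lem:clock},
\[
\E[(U^s_n-U^s_0)H_n]=\sum_t\E[\Delta U^s_t\,\Delta H_t]+\sum_t\E[H_{t-1}\Delta U^s_t].
\]
Let $\mathcal B_s$ be the event that every clock rings exactly $L$ times. Its indicator is a signed sum of the $2^J$ variables $H_n$ with $L_c\in\{L-1,L\}$. Lemma~\ref{lem:clock} with $\omega_t=\Delta U^s_t$ therefore gives
\begin{equation}\label{eq:box}
\bigl|\E[U^s_n-U^s_0;\mathcal B_s]\bigr|\le KL^J(\Gamma/v)^{1/6}.
\end{equation}

\emph{Step 2: integration over scales.}
Let $\gamma_c$ be gamma variables with shape $L$ and mean $1$, independent of each other and of the network. Put $s^*_c\triangleq(1+\eta)N_c/\gamma_c$. Given a trajectory with all $N_c\ge1$, the density of $s^*$ with respect to $\prod_cds_c/s_c$ is
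\[
\prod_c\frac{(\lambda_cN_c)^Le^{-\lambda_cN_c}}{(L-1)!}=L^J\,P(\mathcal B_s\mid\text{trajectory}).
\]
On a trajectory with some $N_c=0$, both $U^{s^*}$ and this conditional probability vanish. Integrating~\eqref{eq:box} over $v/\pi_c\le s_c\le4n$ gives
\begin{equation}\label{eq:mixed}
\bigl|\E[U^{s^*}_n-U^{s^*}_0;\ \max\nolimits_cs_c^*\le4n]\bigr|\le KL^{2J}\beta\le K\sqrt\eta.
\end{equation}

\emph{Step 3: return to the counts.}
Let $\mathcal G$ be the event that $|\gamma_c-1|\le\eta$ for all $c$. By Chebyshev's inequality, $P(\mathcal G)\ge1-J\eta$. On $\mathcal G$ we have $N_c\le\lfloor s^*_c\rfloor\le s_c^*\le(1+3\eta)N_c\le4n$. Put $\zeta^*_c\triangleq\zeta_c\sqrt{N_c/\lfloor s^*_c\rfloor}$ there, with $\zeta_c^*=0$ if $N_c=0$. On $\mathcal G$, the variables $U^{s^*}_n$ and $U_0^{s^*}$ are within $K\sqrt\eta$ of $f(\zeta^*,\log N)$ and $\E_Gf(G,\log N)$, respectively. By~\eqref{eq:mixed},
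\begin{equation}\label{eq:almost}
\bigl|\E[f(\zeta^*,\log N);\mathcal G]-\E f(G,\log N)\bigr|\le K\sqrt\eta.
\end{equation}
It remains to replace $\zeta^*$ by $\zeta$. Define
\begin{equation}\label{eq:w}
w(l)\triangleq\min\bigl\{1,\ \min\nolimits_c(l_c-\log(v/\pi_c))_+\bigr\},\qquad f^*(z,l)\triangleq\min\{\eta|z|,w(l)\}.
\end{equation}
Since $|f(z,l)|\le w(l)$, on $\mathcal G$ we have $|f(\zeta,\log N)-f(\zeta^*,\log N)|\le6f^*(\zeta^*,\log N)$. The function $f^*$ also satisfies the hypotheses of the theorem, so~\eqref{eq:almost} gives $\E[f^*(\zeta^*,\log N);\mathcal G]\le\eta\E|G|+K\sqrt\eta$. The total error is at most $K\sqrt\eta=K\beta^{1/(12J+1)}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{Reduction to a Quadratic Form}
Let $\pi_c\triangleq\min_yp_c(y)$. We may assume that all $\pi_c>0$, since otherwise $\Nmin=0$ almost surely. Take $d=q-1$. Choose $\xi_c$, the same throughout each group, so that its coordinates and the constant $1$ form an orthonormal basis of $L^2(p_c)$. Then $|\xi_c(y)|^2=1/p_c(y)-1\le1/\pi_c$, so the moment condition of Theorem~\ref{th:decouple} holds. Moreover, $|\zeta_c|^2$ is Pearson's statistic $N_c\sum_y(\hat p_c(y)-p_c(y))^2/p_c(y)$.

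Define the shares $R_c\triangleq N_c/N_{g(c)}$ and the form
\[
T(z,R)\triangleq\sum_c|z_c|^2-\sum_g\Bigl|\sum_{c\in g}\sqrt{R_c}\,z_c\Bigr|^2.
\]
For fixed shares, this is the squared norm of an orthogonal projection of $z$ of rank $D$. Hence $T(G,R)\sim\chi^2_D$.

With $p_g$ the common law in group $g$, we have $\Lambda=\sum_cN_c\KL(\hat p_c\|p_c)-\sum_gN_g\KL(\hat p_g\|p_g)$. Let $\underline N\triangleq\min_c\pi_cN_c$. All the ratios $\hat p_c(y)/p_c(y)$ and $\hat p_g(y)/p_g(y)$ are within $|\zeta|/\sqrt{\underline N}$ of $1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|2\Lambda-T(\zeta,R)|\le K|\zeta|^3/\sqrt{\underline N}\qquad\text{if }|\zeta|\le\tfrac12\sqrt{\underline N}.
\end{equation}
If $\Nmin\ge v$ and $\pi_cN_c<v/2$, the least likely symbol occurs at least $v$ times among the first $\lfloor v/(2\pi_c)\rfloor$ terms of the output sequence of $c$. By Chebyshev's inequality,
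\begin{equation}\label{eq:counts}
P(\Nmin\ge v,\ \underline N<v/2)\le2J/v.
\end{equation}

\subsection{The Explicit Bound}
Put $b\triangleq\beta^{-1/(36J+3)}$. We may assume that $b$ exceeds a large constant. Since $b\le v^{1/200}$, so does $v$. We use Theorem~\ref{th:decouple} and the function $w$ of~\eqref{eq:w} with $v/6$ in place of $v$. The error in that theorem is then at most $Kb^{-3}$, and $w(\log N)=1$ when $\underline N\ge v/2$. Let $\phi(x)\triangleq\min\{1,x_+\}$.

The test function $w(l)\phi(|z|-b+1)$ gives $P(|\zeta|>b,\ \underline N\ge v/2)\le K/b$. When $|\zeta|\le b$ and $\underline N\ge v/2$, inequality~\eqref{eq:taylor} gives
\[
\bigl|\sqrt{2\Lambda}-\sqrt{T(\zeta,R)}\bigr|\le Kb^{3/2}v^{-1/4}\le1/b.
\]
Let $\cI'\triangleq\{x\ge0:x^2\in\cI\}$, which we may assume is nonempty, and let $R(l)$ be the shares of the counts $e^{l_c}$. Each $\sqrt{R_c(l)}$ is Lipschitz, so
\[
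f(z,l)\triangleq w(l)\,\phi(b+1-|z|)\,\phi\Bigl(2-b\operatorname{dist}\bigl(\sqrt{T(z,R(l))},\cI'\bigr)\Bigr)
\]
is $Kb^2$-Lipschitz. Together with~\eqref{eq:counts}, Theorem~\ref{th:decouple} yields
\[
P(2\Lambda\in\cI,\Nmin\ge v)\le\E f(\zeta,\log N)+K/b\le P\bigl(\operatorname{dist}(\chi_D,\cI')\le2/b\bigr)+K/b.
\]
The variable $\chi_D=\sqrt{\chi_D^2}$ has a bounded density, so the right side is at most $P(\chi^2_D\in\cI)+K/b$.

\subsection{The Bound That Is Uniform in the Sample Size}
Consider any sequence of instances with $v/\Gamma\to\infty$. It suffices to show that, along a subsequence, \eqref{eq:main} holds with $\varepsilon=o(1)$ uniformly in $\cI$. We may assume that the groups are the same in all instances. Below, $\lambda\cdot N\triangleq\sum_c\lambda_cN_c$.

\emph{Step 1: tilting one context.}
Fix $c$, a scale $s\ge\Gamma/\pi_c$, and $\alpha\in\mathbb R^d$ with $|\alpha|\le1$. Put $\theta\triangleq\alpha/\sqrt s$ and $\delta\triangleq(\pi_cs)^{-1/2}$, so that $|\theta\cdot\xi_c|\le\delta\le1$. The function $\psi_c(\theta)\triangleq\log\sum_yp_c(y)e^{\theta\cdot\xi_c(y)}$ satisfies
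\begin{equation}\label{eq:psi}
0\le\psi_c(\theta)\le|\theta|^2,\qquad|\psi_c(\theta)-|\theta|^2/2|\le K\delta/s.
\end{equation}
For $0\le r\le1$, let $\E_r$ refer to the network in which $p_c$ is replaced by $p_ce^{r\theta\cdot\xi_c-\psi_c(r\theta)}$. The laws of $C_t$ given $W_{t-1}$, and of $W_t$ given $(W_{t-1},C_t,Y_t)$, are kept. This network satisfies both assumptions with the same $M$, and it is time-invariant if the original one is. We claim that, for all nonnegative rates with $\lambda_c\ge1/(2s)$,
\begin{equation}\label{eq:tilt}
|\E_1e^{-\lambda\cdot N}-\E_0e^{-\lambda\cdot N}|\le K\bigl(\Gamma/(\pi_cs)\bigr)^{1/6}.
\end{equation}

Indeed, $\E_re^{-\lambda\cdot N}$ is the probability that no clock rings. Let $H$ be the corresponding martingale of Lemma~\ref{lem:clock}, with $L=0$. If $C_t=c$ and no clock has rung before time $t$, let $\omega_t$ be $\theta\cdot\xi_c(Y_t)$ minus its mean under the tilted law. Otherwise let $\omega_t=0$. These are martingale differences, and differentiating the likelihood gives
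\[
\frac{d}{dr}\E_re^{-\lambda\cdot N}=\E_r\Bigl[H_n\sum_t\omega_t\Bigr]=\sum_t\E_r[\omega_t\Delta H_t].
\]
At each such visit, $|\omega_t|\le2\delta$ and the conditional variance of $\omega_t$ is at most $e/s$. Each visit causes a ring with probability at least $1/(4s)$, so the expected number of such visits is at most $4s$. Thus $\sum_t\E_r|\omega_t|^3\le8e\delta$, and Lemma~\ref{lem:clock} proves~\eqref{eq:tilt}. The null hypothesis was not used, so~\eqref{eq:tilt} remains true if other contexts have already been tilted.

\emph{Step 2: Hermite moments at fixed scales.}
Fix a nonempty set $I$ of contexts, scales $s_c\ge\Gamma/\pi_c$ for $c\in I$, and a vector $\mu$ of nonnegative rates. For $\alpha_c\in\mathbb C^d$, define the entire function
\[
F(\alpha)\triangleq\E\biggl[e^{-\mu\cdot N}\prod_{c\in I}\exp\Bigl(\frac{\alpha_c\cdot S_c}{\sqrt{s_c}}-\Bigl(1+\frac{\alpha_c\cdot\alpha_c}2\Bigr)\frac{N_c}{s_c}\Bigr)\biggr],
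\]
where the dot product is bilinear. Suppose that all $|\alpha_c|\le1$, and put $\theta_c\triangleq\operatorname{Re}\alpha_c/\sqrt{s_c}$. By~\eqref{eq:psi}, the modulus of the product is at most the likelihood ratio $\prod_{c\in I}e^{\theta_c\cdot S_c-N_c\psi_c(\theta_c)}$. Hence $|F|\le1$ on this set.

If $\alpha$ is also real, then $F(\alpha)$ is the mean of $e^{-\lambda\cdot N}$ in the network tilted by $(\theta_c)_{c\in I}$. The rates are $\lambda_c=\mu_c$ outside $I$ and
\[
\lambda_c=\mu_c+1/s_c+|\theta_c|^2/2-\psi_c(\theta_c)\ge1/(2s_c),\qquad c\in I.
\]
Let $F_c(\alpha)$ be $F(\alpha)$ with $\alpha_c$ set to zero. This removes one tilt, which is covered by~\eqref{eq:tilt}. It also changes $\lambda_c$ by at most $K(\pi_cs_c)^{-1/2}/s_c$, and hence changes $e^{-\lambda\cdot N}$ by at most $K(\pi_cs_c)^{-1/2}$. So for real $\alpha$ and \emph{every} $c\in I$,
\[
|F(\alpha)-F_c(\alpha)|\le K\epsilon_c,\qquad\epsilon_c\triangleq\bigl(\Gamma/(\pi_cs_c)\bigr)^{1/6}\le1.
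\]
Fix multi-indices $a_c\ne0$ for $c\in I$, of total degree $|a|$. Then $\partial^aF_c=0$. By Cauchy's estimates, the derivatives of $F-F_c$ of any fixed order are bounded near the origin. Finite differences with a small step $h$ therefore give $|\partial^aF(0)|\le K_a(\epsilon_ch^{-|a|}+h)$, and so $|\partial^aF(0)|\le K_a\min_c\epsilon_c^{1/(|a|+1)}$.

The Hermite polynomials are defined by $e^{\alpha\cdot z-\alpha\cdot\alpha/2}=\sum_a\alpha^a\He_a(z)/a!$. Put $y_c\triangleq N_c/s_c$, evaluate $\partial^aF(0)$, and bound the minimum by a geometric mean. This gives
\begin{equation}\label{eq:hermite}
\biggl|\E\Bigl[e^{-\mu\cdot N}\prod_{c\in I}\He_{a_c}(\zeta_c)\,y_c^{|a_c|/2}e^{-y_c}\Bigr]\biggr|\le K_a\prod_{c\in I}\Bigl(\frac\Gamma{\pi_cs_c}\Bigr)^{\kappa},
\qquad\kappa\triangleq\frac1{6J(|a|+1)},
\end{equation}
uniformly in $\mu$.

\emph{Step 3: integration over all large scales.}
Let $\varrho\triangleq\log(v/\Gamma)\to\infty$. The intervals $[u/\varrho,u\varrho]$ with $u=\Gamma\varrho^{3i}$, $i=1,2,\dots$, are disjoint, and the number of them that lie below $v/2$ tends to infinity. At most $J$ of them contain one of the numbers $\pi_cN_c$. We can therefore choose a deterministic $u$ such that, with $\nu_c\triangleq\pi_cN_c/u$,
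\begin{equation}\label{eq:gap}
u/\Gamma\to\infty,\qquad u\varrho<v/2,\qquad P(\nu_c\in[1/\varrho,\varrho]\text{ for some }c)\to0.
\end{equation}
Let $\cE\triangleq\{\nu_c>\varrho\text{ for all }c\}$. By~\eqref{eq:counts}, $P(\{\Nmin\ge v\}\setminus\cE)\to0$.

Fix numbers $b_c\ge0$ for $c\in I$, and a set $I'$ disjoint from $I$. The weight $\prod_{c\in I}e^{-b_cN_{g(c)}/s_c}\prod_{c\in I'}(1-e^{-\nu_c})$ is a signed sum of at most $2^J$ terms of the form $e^{-\mu\cdot N}$. Insert it in~\eqref{eq:hermite} and integrate against $\prod_{c\in I}ds_c/s_c$ over $s_c\ge u/\pi_c$. The integral of the right side is $\mathcal O((\Gamma/u)^{\kappa})$. Changing variables to $y_c$ gives
\begin{equation}\label{eq:integrated}
\E\Bigl[\prod_{c\in I}\Phi_c\prod_{c\in I'}(1-e^{-\nu_c})\Bigr]\to0,\qquad
\Phi_c\triangleq\He_{a_c}(\zeta_c)\int_0^{\nu_c}y^{|a_c|/2-1}e^{-y(1+b_c/R_c)}dy,
\end{equation}
where $\Phi_c=0$ if $N_c=0$.

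\emph{Step 4: restriction to $\cE$.}
First take $I=\{c\}$, $I'=\emptyset$, and $b_c=0$, and let $a_c$ have degree $2j$ in a single coordinate. We have $\He_{2j}(x)\ge x^{2j}/2-K_j$, and the integral in $\Phi_c$ lies between two positive constant multiples of $(1\wedge\nu_c)^j$. By~\eqref{eq:integrated}, every moment of $\tilde\zeta_c\triangleq\zeta_c\sqrt{1\wedge\nu_c}$ is bounded along the sequence. In general,
\[
|\Phi_c|\le K_a\bigl(\sqrt{1\wedge\nu_c}+|\tilde\zeta_c|\bigr)^{|a_c|},
\]
so the products in~\eqref{eq:integrated} are bounded in $L^2$.

Now let $I'$ be the complement of $I$. On $\{\nu_c<1/\varrho\}$ we have $\tilde\zeta_c=S_c\sqrt{\pi_c/u}$ and $N_c<u/(\varrho\pi_c)$. Doob's inequality for the output sequence gives $\E[|\tilde\zeta_c|^2;\nu_c<1/\varrho]\le4d/\varrho$. On this event, the factor of index $c$ in~\eqref{eq:integrated} thus tends to zero in probability, whether $c\in I$ or $c\in I'$. By~\eqref{eq:gap} and uniform integrability, the complement of $\cE$ contributes $o(1)$.

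On $\cE$ we have $\zeta=\tilde\zeta$, and the factors $1-e^{-\nu_c}$ tend to one uniformly. The integrals can be extended to infinity with a uniformly small error. Evaluating them gives
\begin{equation}\label{eq:shares}
\E\Bigl[\prod_{c\in I}\He_{a_c}(\zeta_c)\,f_c(R_c);\ \cE\Bigr]\to0
\end{equation}
whenever each $f_c(x)$ is either $1$ or $(x/(x+b_c))^{|a_c|/2}$ with $b_c>0$.

For each $j\ge1$, the functions $1$ and $(x/(x+b))^{j/2}$, $b>0$, span a dense subspace of $C[0,1]$. To see this, let a signed measure annihilate them. Expanding $x^{j/2}(1+x/b)^{-j/2}$ in powers of $1/b$ shows that it annihilates $x^{j/2+i}$ for all integers $i\ge0$. It is therefore concentrated at $0$, and it has total mass zero. Since the moments of $\zeta\one_{\cE}$ are bounded, \eqref{eq:shares} extends to all continuous $f_c$.

\emph{Step 5: the moments of $T$.}
For fixed shares, $T(G+\alpha,R)$ is a noncentral $\chi^2_D$ variable with noncentrality $T(\alpha,R)$. Hence $\E\,T(G+\alpha,R)^j=Q_j(T(\alpha,R))$ for a polynomial $Q_j$ that depends only on $j$ and $D$. Since $\E\,\He_a(G+\alpha)=\alpha^a$, we have
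\[
T(z,R)^j=\sum_at_a(R)\prod_c\He_{a_c}(z_c),
\]
where $t_a(R)$ is the coefficient of $\alpha^a$ in $Q_j(T(\alpha,R))$. The constant term is $t_0=\E(\chi^2_D)^j$. In $T(\alpha,R)$, the number $\sqrt{R_c}$ occurs only together with $\alpha_c$. So for $a\ne0$, the coefficient $t_a(R)$ is a polynomial in those $\sqrt{R_c}$ for which $a_c\ne0$. By~\eqref{eq:shares},
\[
\E[T(\zeta,R)^j;\cE]-P(\cE)\,\E(\chi^2_D)^j\to0\qquad\text{for every }j.
\]
Pass to a subsequence along which $P(\cE)$ converges. If the limit is zero, then $P(\Nmin\ge v)\to0$ and we are done. Otherwise, the method of moments shows that $T(\zeta,R)$ converges to $\chi^2_D$ in law, conditionally on $\cE$. By~\eqref{eq:taylor}, so does $2\Lambda$. The limit law is continuous, so the convergence is uniform over intervals. Therefore
\[
P(2\Lambda\in\cI,\Nmin\ge v)\le P(\cE)\,P(\chi^2_D\in\cI)+o(1),
\]
which completes the proof.\hfill$\blacksquare$

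\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Each $Y_t$ is a fair bit, independent of the past and of $X_t$. A hidden controller reads $\bb Y$ and writes $\bb X$ in blocks of length three. A block is either a \emph{query} $011$ or an \emph{idle} block $010$. The pattern $(X_{t-1},X_t)=(1,1)$ occurs exactly at the end of each query, and we call $2Y_t-1$ the \emph{answer}. The answers are i.i.d.\ signs. Let $N$ be their number and $S$ their sum. Adding $(X_t,Y_t)$ and the position within the block to the controller's state multiplies the number of states by a constant.

\emph{Step 1: the strategy.}
A \emph{move of size $h$} makes queries until the sum of the answers has changed by $\pm h$. Its sign is fair and, by symmetry, independent of its duration. The duration has mean $h^2$ and variance $\frac23h^2(h^2-1)$.

Fix a large integer $\ell$, put $j_0\triangleq\ell2^\ell$, and take sizes $h_j\triangleq b^jh$ with integers $b\ge4$ and $h$. In stage $j=1,\dots,j_0$, the controller makes $\ell$ moves of size $h_j$. If all of them are positive, the stage \emph{succeeds}. After the first success, or after stage $j_0$, the controller stays idle.

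Some stage succeeds with probability at least $1-e^{-\ell}$. If it is stage $j$, then $S\ge\ell(h_j-\sum_{i<j}h_i)\ge\frac23\ell h_j$. Given the signs, $N$ has mean in $[\ell h_j^2,\frac{16}{15}\ell h_j^2]$ and variance at most $2\ell h_j^4$. By Chebyshev's inequality, $N\in[\frac12\ell h_j^2,2\ell h_j^2]$ except with probability $8/\ell$. So with probability at least $1-e^{-\ell}-8/\ell$,
\begin{equation}\label{eq:bias}
N\ge h^2\qquad\text{and}\qquad S/\sqrt N\ge\sqrt{2\ell}/3.
\end{equation}

Suppose that the strategy is completed within $n_0\ge h^2$ blocks with probability at least $1-1/\ell$, and take $n=6n_0$. Then, on this event, the last $n_0$ blocks are idle. The pairs $(Y_{t-1},Y_t)$ at the ends of successive queries are i.i.d.\ uniform. So are the pairs at a fixed position within the last $n_0$ blocks, which supply the patterns $00$, $01$, and $10$ of $\bb X$. By the strong law of large numbers, we also have $\Nmin\ge v\triangleq h^2/8$, outside a further event whose probability vanishes as $h\to\infty$.

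Let $S'\triangleq\sum_{t=1}^n(2Y_t-1)$. The chain rule and Pinsker's inequality give
\[
\Lambda\ge n\hat I(Y_t;X_{t-1},X_t)-n\hat I(Y_t;Y_{t-1})\ge\frac12\Bigl(\frac S{\sqrt N}-\frac{|S'|}{\sqrt n}\Bigr)_+^2-n\hat I(Y_t;Y_{t-1}).
\]
Since $\bb Y$ consists of fair i.i.d.\ bits, $|S'|/\sqrt n$ and $n\hat I(Y_t;Y_{t-1})$ have means bounded by an absolute constant. Indeed, the latter is at most Pearson's statistic of the pairs against the uniform law. By~\eqref{eq:bias}, we can fix $\ell=\ell(x,\eta)$ so that $P(2\Lambda>x,\Nmin\ge v)\ge1-\eta$ for all large $h$. It remains to implement the strategy.

\emph{Step 2: case (a).}
Take $b=4$. The controller stores the stage, the index of the move, whether all moves of the stage have been positive, and the displacement within the move. This takes at most $K_\ell h$ states. The expected number of queries is at most $K_\ell h^2$, so Markov's inequality allows $n_0=\mathcal O_\ell(h^2)$. Choosing $h=\lfloor M/K_\ell\rfloor$ proves (a).

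\emph{Step 3: moves on a fixed schedule.}
Let $h=b^i$ with $i\ge j_0$, so that all sizes are at most $h^2$. Put $\rho\triangleq2b^2\lceil6\log_2h\rceil$. We define procedures $\mathcal P_j$, for $j\le2i$, that make a move of size $b^j$ in a deterministic number $\tau_j$ of blocks.

The procedure $\mathcal P_0$ is a single query. The procedure $\mathcal P_j$ keeps a position in $\{-b,\dots,b\}$, initially $0$, and runs $\rho$ sweeps. Each sweep has one slot of $\tau_{j-1}$ blocks for each $z\in\{-b+1,\dots,b-1\}$. If the position equals $z$ at the start of slot $z$, the controller runs $\mathcal P_{j-1}$ and adds its sign to the position. Otherwise it is idle during the slot. If the final position is $\pm b$, the procedure returns its sign. If not, the controller enters a permanent idle \emph{failure} state.

The slot is determined by the time. During slot $z$, the controller either waits at one of the $2b$ other positions, or it is at position $z$ and in a state of $\mathcal P_{j-1}$. The numbers of states of the levels therefore add, and $\mathcal P_j$ uses $\mathcal O(bj)$ states. The stage and the index of the move are also determined by the time. Thus the whole network has $\mathcal O(bi)$ states, with an absolute constant, and
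\[
\tau_j=((2b-1)\rho)^j\le(4b^3\lceil6\log_2h\rceil)^j.
\]

To bound the failure probability, consider the ideal recursion, on the same answers, in which every call continues until its position is $\pm b$. From any position, the expected number of remaining sub-calls is at most $b^2$. By Markov's inequality and the Markov property, a call needs more than $\rho$ sub-calls with conditional probability at most $2^{-\rho/(2b^2)}\le h^{-6}$. One move contains on average at most $\sum_{j\le2i}b^{2j}\le2h^4$ calls. So, except with probability $2\ell j_0/h^2$, no call needs more than $\rho$ sub-calls. Each sweep makes at least one sub-call until $\pm b$ is reached, so on this event the scheduled controller reproduces the ideal one. For large $h$ we may therefore take $n_0=\ell j_0\tau_{i+j_0}$.

\emph{Step 4: cases (b) and (c).}
With $b=4$, the network has $\mathcal O(i)$ states and $v=16^i/8$. Taking $i$ proportional to $M$ proves (b).

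For (c), take $b=i^A$ with a fixed positive integer $A$. For large $i$ we have $4\lceil6\log_2h\rceil\le i^2=b^{2/A}$, so $h\le n\le h^{3+2/A+o(1)}$. The number of states is $\mathcal O(i^{A+1})=(\log n)^{\mathcal O(1)}$. If $A$ is large enough, then $v=h^2/8\ge n^{2/3-\gamma}$ for all large $i$.\hfill$\blacksquare$

\end{document}
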